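# Nearly exponential neural networks on compact sets: The essential number of hidden neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many hidden neurons the nearly exponential feedforward networks need for uniform approximation on a compact set. Suppose that $V\subset[0,1]^d$ is covered by $M$ cubes of side $1/n$. For every nearly exponential activation function and every order $r$, about $nM^{1-1/d}$ neurons give the precision $\omega_r(f,1/n)$ on $V$. The theorem of Wang and Xu uses $(n+1)^d$ neurons on every set and treats $r=2$. We also prove a matching lower bound for the exponential activation function, with no restriction on the weights. The essential number of neurons for the class is thus governed neither by the ambient grid size $n^d$ nor by the covering number $M$ alone.

*Keywords:* Nearly exponential neural networks; Essential order of approximation; Modulus of smoothness; Covering number

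## 1. Introduction

Feedforward neural networks with one hidden layer can approximate any continuous function on a compact subset of $\mathbb R^d$ (Cybenko, 1989; Leshno, Lin, Pinkus, & Schocken, 1993). A network with $m$ hidden neurons and activation function $\sigma$ has the form

$$\mathcal N(x)=\sum_{i=1}^m c_i\,\sigma(w_i\cdot x+b_i),\qquad c_i,b_i\in\mathbb R,\quad w_i\in\mathbb R^d. \tag{1.1}$$

The quantitative problem is to find how large $m$ must be for a prescribed precision.

Ritter (1999) studied this problem for the nearly exponential activation functions. This class contains the logistic function and $e^t$, and it carries no smoothness assumption. He obtained the precision $\omega_1(f,1/n)$ with $(n+1)^d$ neurons. Wang and Xu (2010) stated a theorem for an arbitrary compact set, with the second-order modulus and the same number of neurons. They also proposed inverse estimates, in order to identify the essential order of approximation. Goebbels (2020a) showed that those inverse estimates are false, so sharpness has to be sought in the worst case over a class of functions.

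Moduli of all orders are now available, both for nearly exponential activations in one variable (Goebbels, 2020b) and for smooth activations in several variables (Goebbels, 2020c). These results, like those of Mhaskar (1996) and Li, Mao, and Xu (2026), use about $n^d$ neurons at resolution $1/n$. On a full-dimensional domain, this number is optimal for the logistic function up to a logarithm (Maiorov & Meir, 2000).

A general compact set may occupy only a small part of the cube. Deep ReLU networks are known to benefit from this (Nagler & Langer, 2026; Nakada & Imaizumi, 2020; Schmidt-Hieber, 2019). Mhaskar (2020) proved related bounds for shallow networks when the target has an integral representation. To our knowledge, no published result lowers the number $n^d$ for the whole nearly exponential class on general compact sets, or shows how far it can be lowered.

We answer both questions. If $M$ cubes of side $1/n$ cover the set, the essential number of neurons is $nM^{1-1/d}$, up to logarithmic factors.

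Section 2 states the main theorem and comments on it. Section 3 collects three known tools. Section 4 contains the proof, and Section 5 concludes.

## 2. Notation and main results

Let $I=[0,1]^d$. For a vector, $|x|$ is the Euclidean norm and $\|x\|$ is the maximum norm. Cubes are closed and parallel to the axes. For a nonempty compact set $V\subset I$, let $M_n(V)$ be the least number of cubes of side $1/n$ that cover $V$. Thus $M_n(V)\le n^d$. We write

$$E_m^\sigma(f,V)=\inf_{\mathcal N}\ \sup_{x\in V}|f(x)-\mathcal N(x)|,$$

where $\mathcal N$ runs over all networks (1.1). The networks with $\sigma=\exp$ are the real exponential sums $\sum_{i\le m}c_ie^{w_i\cdot x}$, and we denote this set by $\mathcal E_m$. Unless stated otherwise, $c,C,C_0,C_1,\dots$ are positive constants depending at most on $d$, $r$ and $\alpha$.

**Definition 1.** The $r$th order modulus of smoothness of $f\in C(I)$ is

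$$\omega_r(f,t)=\sup\Big\{\Big|\sum_{i=0}^r(-1)^i\binom ri f(x+ih)\Big|:\ |h|\le t,\ \ x,\,x+rh\in I\Big\}.$$

For $0<\alpha\le r$, the class $\mathrm{Lip}(\alpha)_r$ consists of the functions with $\omega_r(f,t)\le t^\alpha$ for all $t>0$.

If $f$ is given only on $V$, any continuous extension to $I$ may be used.

**Definition 2** (Ritter, 1999). A function $\sigma:\mathbb R\to\mathbb R$ is *nearly exponential* if $e^t$ is a uniform limit on $(-\infty,0]$ of functions $a_1\sigma(a_2t+a_3)+a_4$ with real $a_1,\dots,a_4$.

In this notation, the upper bound stated by Wang and Xu (2010, Theorem 1) reads

$$E_m^\sigma(f,V)\le\frac12\Big(\frac{\sqrt d\,\pi^2}{2}+1\Big)^2\omega_2\Big(f,\frac1{n+2}\Big),\qquad m\ge(n+1)^d. \tag{2.0}$$

Our main result is the following.

**Theorem 1.** *Let $d,r\ge1$ be integers and let $0<\alpha\le r$.*

(i) *For every nearly exponential $\sigma$, every compact $V\subset I$, every $f\in C(I)$ and every $n\ge2$,*

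$$E_m^\sigma(f,V)\le C\,\omega_r\Big(f,\frac1n\Big)\quad\text{whenever}\quad m\ge C\,n\,M_n(V)^{1-1/d}(\log n)^{4d}. \tag{2.1}$$

(ii) *Let $n\ge n_0(d)$ and $(\log n)^{24d}\le M\le n^d$. There are a compact set $V\subset I$ with $M_n(V)\le M$ and a smooth function $f$ with $\omega_r(f,t)\le C\min\{1,(nt)^r\}$ such that*

$$E_m^{\exp}(f,V)\ge\frac14\ge c\,\omega_r\Big(f,\frac1n\Big)\quad\text{whenever}\quad m\le n\,M^{1-1/d}(\log n)^{-24d}. \tag{2.2}$$

(iii) *Let $m(n,M)$ be the least $m$ such that $E_m^\sigma(f,V)\le n^{-\alpha}$ for all nearly exponential $\sigma$, all $V$ with $M_n(V)\le M$, and all $f\in\mathrm{Lip}(\alpha)_r$. For large $n$ and $(\log n)^{25d}\le M\le n^d$,*

$$c\,(\log n)^{-24d}\le\frac{m(n,M)}{n\,M^{1-1/d}}\le C\,(\log n)^{4d}. \tag{2.3}$$

(iv) *Suppose that $M_n(V)=O(n^s)$ with $0\le s\le d$, and put $s^*=1+s-s/d$. For every nearly exponential $\sigma$, uniformly in $f\in C(I)$,*

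$$E_m^\sigma(f,V)=O\Big(\omega_r\big(f,(m^{-1}\log^{4d}m)^{1/s^*}\big)\Big),\qquad m\to\infty. \tag{2.4}$$

(v) *There is a compact set $V\subset I$ with $M_n(V)=n^{o(1)}$ for which*

$$\sup_{f\in\mathrm{Lip}(\alpha)_r}E_m^{\exp}(f,V)=m^{-\alpha+o(1)}. \tag{2.5}$$

**Remark 1.** Assertion (i) needs no assumption on $\sigma$ or $V$ beyond those of (2.0). Apart from constants and logarithms, it multiplies the number of neurons by $(M_n(V)/n^d)^{1-1/d}$. The saving is a power of $n$ on every set of box dimension less than $d$. There is no saving when $M_n(V)$ is comparable to $n^d$.

Assertions (ii) and (iii) show that only the logarithms can be improved in a bound that holds for the whole class and is expressed through $n$ and $M_n(V)$. They supply the matching lower bound that a statement of essential order requires. The lower bound is proved for $\sigma=\exp$, and particular members of the class may do better.

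Assertion (iv) raises the exponent of approximation on $\mathrm{Lip}(\alpha)_r$ from $\alpha/d$ to $\alpha/s^*$. This is at least $\alpha/(s+1)$ in every ambient dimension.

Assertion (v) shows that the exponent $\alpha/s$ cannot hold in general for the class: even a set of box dimension zero can be as hard as an interval.

**Remark 2.** The lower bounds of Maiorov and Meir (2000) and Goebbels (2020b, 2020c) count sign patterns. The target in (2.2) is specified by at most $M$ signs, while $nM^{1-1/d}$ can exceed $M$ by a power of $n$, so a different method is needed. Our main new steps are Lemmas 4 and 5. The first shows that a real exponential sum has a thin local spectrum wherever it grows slowly. The second lets a small fixed set control that growth.

Several ingredients are classical. Passing from ridge functions to networks follows Petrushev (1998). Lemma 1 combines Maurey's sampling argument, as used by Barron (1993), with a Fourier estimate for hyperplane sections of the kind found in Falconer (1980) and Oberlin and Stein (1982). The window in Lemma 3 uses the products of Ingham (1934) and the cutoffs of Ehrenpreis. Lemma 4 uses annihilating filters, as in Prony's method, and a trace argument in the spirit of Landau (1967). Lemma 5 rests on the restricted isometry theorem of Rudelson and Vershynin (2008).

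## 3. Ridge polynomials, smoothing and sampling

The *spectrum* of a function is the support of its Fourier transform. We use Bernstein's inequality freely: if $u$ is bounded with spectrum in $[-\lambda,\lambda]$, then $\|u^{(p)}\|_\infty\le\lambda^p\|u\|_\infty$.

The first tool is the device of Ritter (1999).

**Proposition 1.** *Let $\sigma$ be nearly exponential, let $P$ be a univariate polynomial of degree less than $p$, and let $\eta\in\mathbb R^d$. Then $P(\eta\cdot x)$ is a uniform limit on $I$ of networks with $p$ neurons.*

Indeed, $(e^{\varepsilon t}-1)/\varepsilon\to t$ as $\varepsilon\to0$. On a bounded interval, $P$ is therefore a limit of combinations of $1,e^{\varepsilon t},\dots,e^{(p-1)\varepsilon t}$. After a shift of the variable, Definition 2 approximates each nonconstant exponential by one neuron plus a constant. One neuron with zero weight supplies all the constants.

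**Proposition 2.** *For $f\in C(I)$ and $n\ge1$, there are a polynomial $P$ of degree less than $r$ and a real Schwartz function $h$ with spectrum in $\{|\xi|\le n\}$ such that*

$$\sup_I|f-P-h|\le C\omega_r(f,1/n),\qquad\|h\|_\infty\le Cn^r\omega_r(f,1/n). \tag{3.1}$$

To see this, write $\omega=\omega_r(f,1/n)$. By Johnen and Scherer (1977), there is a function $u$ with $\sup_I|f-u|\le C\omega$ whose derivatives of order $r$ are bounded by $Cn^r\omega$. Let $P$ be a Taylor polynomial of $u$ of degree $r-1$. Extend $u-P$ to a compactly supported function whose derivatives up to order $r$ are bounded by $Cn^r\omega$. Convolve it with $n^d\varphi(n\,\cdot)$, where $\widehat\varphi$ is smooth, real, even, supported in the unit ball, and equal to $1$ near $0$. Taylor's formula gives (3.1).

For the last tool, put

$$Q_L=\{y\in\mathbb Z^d:\|y\|\le L\},\qquad\Theta_q=\frac{2\pi}q\{0,\dots,q-1\}^d.$$

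We apply the restricted isometry theorem to the characters of $(\mathbb Z/q\mathbb Z)^d$ (Rudelson & Vershynin, 2008; Foucart & Rauhut, 2013, Theorem 12.31).

**Proposition 3.** *For integers $q\ge8$ and $K\ge1$, there is a set $\Sigma(q,K)\subset Q_{q/2}$ of at most $CK\log^4q$ points such that*

$$\max_{y\in\Sigma(q,K)}\Big|\sum_{\theta\in\Theta_q}c_\theta e^{i\theta\cdot y}\Big|\ge\frac12\Big(\sum_\theta|c_\theta|^2\Big)^{1/2} \tag{3.2}$$

*whenever at most $K$ of the complex numbers $c_\theta$ are nonzero.*

## 4. Proof of Theorem 1

We begin with the upper bound (2.1). Fix a Schwartz function $\kappa\ge0$ with spectrum in the unit ball, $\int\kappa=1$, and $\int_{|y|>t}\kappa\le Ce^{-\sqrt t}$. A multiple of the squared modulus of the Fourier transform of a Gevrey bump function has these properties.

**Lemma 1.** *Let $d\ge2$. Let $Y\subset\mathbb R^d$ be a nonempty compact set whose unit neighborhood has measure at most $v$, where $v\ge2$. Let $F$ be a real Schwartz function with spectrum in $\{|\xi|\le\lambda\}$, where $\lambda\ge1$. Then there are unit vectors $\eta_i$ and real functions $u_i$ with spectrum in $[-\lambda,\lambda]$ such that $G(y)=\sum_{i=1}^Tu_i(\eta_i\cdot y)$ satisfies*

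$$T\le C\lambda^{d-1}v^{1-1/d}\sqrt{\log v},\qquad\|F-G\|_{L^2(Y)}\le\tfrac14\|F\|_2,\qquad\sum_i\|u_i\|_\infty\le C_0\lambda^{d/2}\|F\|_2.$$

**Proof.** Let $Y'$ be the unit neighborhood of $Y$, and let $w=C\,1_{Y'}*\kappa$, with $C$ chosen so that $w\ge1$ on $Y$. For a unit vector $\eta$, put

$$\mu(\eta)=\int_{\mathbb R}|\widehat w(\rho\eta)|\,d\rho>0.$$

By Fourier inversion in one variable, the integral of $w$ over any hyperplane normal to $\eta$ is at most $\mu(\eta)$. Hence

$$\int_Yu(\eta\cdot y)^2\,dy\le\mu(\eta)\|u\|_2^2. \tag{4.1}$$

The function $\widehat w$ is supported in the unit ball, with $|\widehat w|\le Cv$ and $\|\widehat w\|_2\le C\sqrt v$. Let $\bar\mu$ be the mean of $\mu$ over the sphere. Splitting at $|\xi|=v^{-1/d}$ and using the Cauchy–Schwarz inequality, we get

$$\bar\mu=C\int\frac{|\widehat w(\xi)|}{|\xi|^{d-1}}\,d\xi\le Cv^{1-1/d}+C\sqrt v\Big(\int_{v^{-1/d}}^1\rho^{1-d}d\rho\Big)^{1/2}\le Cv^{1-1/d}\sqrt{\log v}.$$

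Let $d\eta$ be normalized surface measure. In polar coordinates, Fourier inversion reads $F(y)=\int F_\eta(\eta\cdot y)\,d\eta$, with the real functions

$$F_\eta(t)=c_d\int_{\mathbb R}\widehat F(\rho\eta)|\rho|^{d-1}e^{i\rho t}\,d\rho.$$

Plancherel's theorem and the Cauchy–Schwarz inequality give

$$\int\|F_\eta\|_2^2\,d\eta\le C\lambda^{d-1}\|F\|_2^2,\qquad\int\|F_\eta\|_\infty\,d\eta\le C\lambda^{d/2}\|F\|_2.$$

Draw $\eta_1,\dots,\eta_T$ independently with density $\mu/\bar\mu$, and set $u_i=\bar\mu F_{\eta_i}/(T\mu(\eta_i))$. Then $\mathbb EG=F$. Using (4.1) for the variance, we obtain

$$\mathbb E\|F-G\|_{L^2(Y)}^2\le\frac{C\bar\mu\lambda^{d-1}}T\|F\|_2^2,\qquad\mathbb E\sum_i\|u_i\|_\infty\le C\lambda^{d/2}\|F\|_2.$$

Choose the least $T$ for which the first bound is at most $\|F\|_2^2/64$. By Markov's inequality, both required estimates hold together with probability at least $1/2$. □

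**Proof of (2.1).** Take $P$ and $h$ from Proposition 2. The polynomial $P$ is a sum of at most $C$ ridge polynomials of degree less than $r$, so it costs at most $C$ neurons. We may assume $h\ne0$.

Put $M=M_n(V)$ and $g_0(y)=h(y/n)/\|h\|_\infty$. Let $X\subset[0,n]^d$ be a union of $M$ unit cubes covering $nV$. By (3.1), it suffices to approximate $g_0$ on $X$ within $Cn^{-r}$.

First let $d\ge2$. Put $\ell=\lceil A\log n\rceil$, where $A=A(d,r)$ is large. For $0\le j\le\ell$, let $Y_j$ be the closed neighborhood of $X$ of radius $2(\ell-j)\ell^2$. The unit neighborhood of $Y_0$ has measure at most $v=CM\ell^{3d}$. Set

$$\delta=\int_{|y|>\ell^2}\kappa\le Ce^{-\ell},\qquad\Gamma=1+4C_0(\ell+1)^{d/2}\sqrt v.$$

Since $M\le e^{d\ell/A}$, a large $A$ ensures $\delta\Gamma\le2^{-\ell-2}$.

We construct functions $g_j$, with spectrum in $\{|\xi|\le j+1\}$, such that

$$\|g_j\|_{L^2(Y_j)}\le2^{-j}\sqrt v,\qquad\|g_j\|_\infty\le\Gamma. \tag{4.2}$$

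This holds for $j=0$. Given $g_j$ with $j<\ell$, let $\zeta_j$ be the convolution of $\kappa$ with the indicator of the $\ell^2$-neighborhood of $Y_{j+1}$. Then $0\le\zeta_j\le1$, and $1-\zeta_j\le\delta$ on $Y_{j+1}$. Outside $Y_j$, the function $\zeta_j$ is at most $\delta$ and has integral at most $\delta v$.

The function $F_j=\zeta_jg_j$ is a Schwartz function with spectrum in $\{|\xi|\le j+2\}$, and

$$\|F_j\|_2\le(2^{-j}+\delta\Gamma)\sqrt v\le\tfrac98\,2^{-j}\sqrt v.$$

Apply Lemma 1 to $F_j$ and $Y_0$, call the result $G_j$, and put $g_{j+1}=g_j-G_j$. Then

$$\|g_{j+1}\|_{L^2(Y_{j+1})}\le\delta\Gamma\sqrt v+\tfrac14\|F_j\|_2\le2^{-j-1}\sqrt v.$$

The sup norms of all univariate profiles used so far add up to at most $\Gamma-1$. This proves (4.2) for $j+1$.

Now $|\nabla g_\ell|\le(\ell+1)\Gamma$, and each point of $X$ lies in a subcube of $X$ of side $2^{-\ell/d}$. Averaging over that subcube gives, for large $A$,

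$$\sup_X|g_\ell|\le C\,2^{-\ell/d}\ell\,\Gamma+2^{-\ell/2}\sqrt v\le n^{-r}.$$

So $g_0$ is within $n^{-r}$ on $X$ of a sum of at most $CM^{1-1/d}\ell^{4d-2}$ ridge functions. Their profiles have spectrum in $[-\ell-1,\ell+1]$ and total sup norm at most $\Gamma$. When $d=1$ this conclusion is immediate, since $g_0$ is itself a ridge function.

Let $p=\lceil e^2\sqrt d\,n(\ell+1)\rceil$, and replace each profile by its Taylor polynomial of degree $p-1$. On $|t|\le\sqrt d\,n$, the total error is at most

$$\Gamma\,\frac{(\sqrt d\,n(\ell+1))^p}{p!}\le\Gamma e^{-p}\le n^{-r}.$$

By Proposition 1, each ridge polynomial costs $p$ neurons. This proves (2.1). □

The lower bound (2.2) requires four lemmas. For a finitely supported function $G$ on $\mathbb Z^d$, write $\widehat G(\theta)=\sum_yG(y)e^{-i\theta\cdot y}$. The first lemma is a rough bound that does not depend on the weights.

**Lemma 2.** *Let $g\in\mathcal E_m$, and let $L\ge m$ be an integer. Suppose that $|g(y)|\le1$ for all $y\in Q_L$ with $\min_i|y_i|>L-m$. Then $|g|\le(4L+1)^{dm}$ on $Q_L$.*

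**Proof.** Let $u$ be a univariate real exponential sum with at most $m$ terms, on an integer interval of length at most $2L$. Suppose that $|u|\le1$ at the first $m$ and the last $m$ points. We show by induction that $|u|\le(4L+1)^m$, the case $m=0$ being trivial.

If $z^t$ occurs in $u$, with $z>0$, put

$$u_1(t)=\frac{u(t+1)-zu(t)}{\max\{1,z\}}.$$

This sum has at most $m-1$ terms. It is bounded by $2$ at the first and last $m-1$ points of the shortened interval. Solve for $u$ from the left if $z\le1$, and from the right if $z>1$. In both cases $\max|u|\le1+2L\max|u_1|$, which completes the induction. The lemma follows by treating one coordinate at a time. □

**Lemma 3.** *For each integer $k\ge2$, there is $\chi_k\in C^k(\mathbb R^d)$, vanishing for $\|y\|\ge k$, such that*

$$\chi_k(0)=1,\qquad0\le\chi_k(y)\le\min\{1,e^{1-\|y\|}\},$$

*and all partial derivatives of order $k$ are bounded by $(C\log k)^k$.*

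**Proof.** With $\operatorname{sinc}t=(\sin t)/t$, put

$$a(t)=\prod_{j\ge1,\ 2^{j-1}<k}\big(\operatorname{sinc}(2^{1-j}e\,t)\big)^{2^j}.$$

Then $0\le a\le1$, and the spectrum of $a$ lies in $[-C\log k,C\log k]$. If $2^{j-1}\le|t|<\min\{2^j,k\}$, the $j$th factor is at most $e^{-2^j}\le e^{-|t|}$.

Let $a_1$ be the convolution of $1_{[-k/2,k/2]}$ with $k+1$ copies of the uniform density on $[-1/4,1/4]$. Then $a_1\in C^k$, $a_1(0)=1$, and $a_1$ vanishes for $|t|\ge k$. Also $|a_1^{(p)}|\le4^p$ for $p\le k$. By the Leibniz rule, $\chi_k(y)=\prod_ia(y_i)a_1(y_i)$ has the stated properties. □

The next lemma depends in an essential way on the exponents being real.

**Lemma 4.** *There is a constant $C_1$ with the following property. Let $g\in\mathcal E_m$ and $y_0\in\mathbb Z^d$. Let $k,q$ be integers and $\tau$ a real number with $k\ge30\log(2m)$ and $q\ge\tau\ge2C_1\log k$. Suppose that*

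$$|g(y)|\le e^{\|y-y_0\|/(2\tau)}\qquad(y\in y_0+Q_{2k\tau}). \tag{4.3}$$

*Put $G(y)=g(y)\chi_k((y-y_0)/\tau)$. Then $|G(y)|\le e^{1-\|y-y_0\|/(2\tau)}$ on $\mathbb Z^d$, and there is a set $S\subset\Theta_q$ such that*

$$\#S\le C\Big(\frac{q\log k}\tau\Big)^d\Big(1+\frac{m\log(2m)}k\Big),\qquad|\widehat G|\le(5k\tau)^de^{-k}\ \text{ on }\Theta_q\setminus S. \tag{4.4}$$

**Proof.** The bound on $G$ follows from Lemma 3. Put $\rho=\lfloor\tau/(C_1\log k)\rfloor\ge2$ and $\Omega=\{0,\dots,\rho-1\}^d$. Let $W\subset\mathbb R^d$ be the set of exponents of $g$. Call a subset $Y\subset W$ *removable at* $\theta$ if there is $\nu:\Omega\to\mathbb C$ with

$$\sum_x|\nu(x)|\le2,\qquad\sum_x\nu(x)e^{i\theta\cdot x}=1,\qquad\sum_x\nu(x)e^{w\cdot x}=0\quad(w\in Y).$$

*Step 1: counting the frequencies at which a set is not removable.* In $\ell^2(\Omega)$, let $\Pi$ be the orthogonal projection onto the span of the $e^{w\cdot x}$, $w\in Y$. Let $v_\theta=\rho^{-d/2}e^{i\theta\cdot x}$. Orthogonality of characters gives

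$$\sum_{\theta\in\Theta_q}\|\Pi v_\theta\|_2^2=(q/\rho)^d\operatorname{rank}\Pi\le(q/\rho)^d\,\#Y.$$

If $\|\Pi v_\theta\|_2^2\le3/4$, then $v=v_\theta-\Pi v_\theta$ has norm at least $1/2$. In that case $\nu=\rho^{-d/2}\bar v/\|v\|_2^2$ shows that $Y$ is removable at $\theta$. So $Y$ fails to be removable at no more than $\frac43(q/\rho)^d\,\#Y$ frequencies.

*Step 2: single exponents.* Let $S_0$ consist of the $\theta\in\Theta_q$ whose coordinates are all at distance less than $\pi/\rho$ from $2\pi\mathbb Z$. Then $\#S_0\le(2q/\rho)^d$.

If $\theta\notin S_0$, some $x\in\Omega$ on a coordinate axis satisfies $\cos(\theta\cdot x)\le0$. For any real $w$, put $z=e^{w\cdot x}>0$. Then $|e^{i\theta\cdot x}-z|\ge\sqrt{1+z^2}$. Hence

$$\nu=\frac{1_{\{x\}}-z\,1_{\{0\}}}{e^{i\theta\cdot x}-z}$$

shows that $\{w\}$ is removable at $\theta$.

*Step 3: covering $W$ by $k$ removable sets.* Let $Y$ be a random subset of $W$ that contains each element independently with probability $p=30\log(2m)/k$. Let $S$ consist of $S_0$ and all $\theta$ at which $Y$ is removable with probability less than $1/2$. By Step 1,

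$$\#S\le(2q/\rho)^d+\tfrac83(q/\rho)^dpm,$$

which is the first bound in (4.4).

Fix $\theta\notin S$, and let $\mathcal R$ be the event that $Y$ is removable at $\theta$. Let $W_0$ be the set of $w\in W$ with $\Pr(\mathcal R\text{ and }w\in Y)<p/4$. The variable $N=\#(Y\cap W_0)$ has mean $\mu=p\,\#W_0$ and variance at most $\mu$. Therefore

$$\mu/4\ge\mathbb E(N1_{\mathcal R})\ge\mu\Pr(\mathcal R)-\mathbb E|N-\mu|\ge\mu/2-\sqrt\mu.$$

It follows that $\#W_0\le16/p$.

Take $\lceil4\log(2m)/p\rceil$ independent copies of $Y$. A given $w\notin W_0$ lies in none of the removable copies with probability at most $1/(2m)$. So for some outcome, the removable copies cover $W\setminus W_0$. By Step 2, we may cover $W_0$ by singletons. In total we have used at most $(17+4\log(2m))/p\le k$ sets.

*Step 4: the Fourier estimate.* Repeating sets if necessary, write $W=Y_1\cup\dots\cup Y_k$, with associated functions $\nu_j$. Define commuting operators by

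$$\Delta_ju(y)=\sum_{x\in\Omega}\nu_j(x)e^{i\theta\cdot x}\big(u(y)-u(y+x)\big).$$

The operator $1-\Delta_j$ annihilates $e^{(w-i\theta)\cdot y}$ for $w\in Y_j$. Hence $\prod_j(1-\Delta_j)$ annihilates $g_\theta(y)=g(y)e^{-i\theta\cdot y}$. Consider the polynomial

$$\Psi(t_1,\dots,t_k)=1-\prod_{j=1}^k(1-t_j)\sum_{\gamma_1+\dots+\gamma_k<k}t^\gamma.$$

Then $g_\theta=\Psi(\Delta_1,\dots,\Delta_k)g_\theta$. The sum in $\Psi$ is a Taylor polynomial of $\prod_j(1-t_j)^{-1}$ and has at most $4^k$ terms. So every monomial of $\Psi$ has degree between $k$ and $2k$, and the absolute values of its coefficients add up to at most $8^k$.

Insert this identity into $\widehat G(\theta)=\sum_yg_\theta(y)\chi_k((y-y_0)/\tau)$, and move the differences onto the window. In each monomial, $k$ of the factors produce a function bounded by $(2d\rho)^k(C\log k/\tau)^k$. Each remaining factor multiplies the bound by at most $4$. The support stays within distance $k\tau+2k\rho\le2k\tau$ of $y_0$. By (4.3),

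$$|\widehat G(\theta)|\le\Big(\frac{64\,d\rho\,C\log k}\tau\Big)^k(5k\tau)^de^k.$$

For large $C_1$, the first factor is at most $e^{-2k}$. □

The last lemma says that a function with a thin spectrum cannot be exponentially small near all points of $\Sigma(q,K)$. The number of frequencies may be much larger than $K$.

**Lemma 5.** *There is a constant $C_2$ with the following property. Let $q\ge8$ and $K,B\ge1$ be integers, and let $C_2B\log^2q\le\beta\le q$. Let $G$ be supported in $Q_{q/4}$, with $\max|G|\ge1$. Suppose that $|\widehat G|\le e^{-\beta}$ on $\Theta_q\setminus S$, where $\#S\le KB^d/4$. Then $|G|>e^{-\beta}$ at some point of $\Sigma(q,K)+Q_\beta$.*

**Proof.** Put $J=\lceil\log_2(4q^d)\rceil$ and $u=|\widehat G|^{1/J}$. For large $C_2$ we have $JB\le\beta/5$. For $a:\{0,\dots,B-1\}^d\to\mathbb C$, let

$$h=G*a*\dots*a,$$

with $J$ factors $a$. Then $|\widehat h|=|u\widehat a|^J$, and $h$ is supported in $\{\|y\|<q/2\}$. Consequently

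$$q^dh(y)=\sum_{\theta\in\Theta_q}\widehat h(\theta)e^{i\theta\cdot y}\qquad(y\in Q_{q/2}). \tag{4.5}$$

We first show that, with a constant $C_3$ independent of $C_2$,

$$\|a\|_1\le q^{C_3B}\max_{\Theta_q}|u\widehat a|. \tag{4.6}$$

The trigonometric polynomial $\widehat G$ has degree at most $q/4$ in each variable and sup norm at least $1$. By Bernstein's inequality, $|\widehat G|\ge1/2$ on a cube $\mathcal C$ of side $4/(dq)$.

Choose $B$ equally spaced nodes on each side of $\mathcal C$. Their images on the unit circle are at least $2/(dq^2)$ apart. Lagrange interpolation in each variable gives

$$\|a\|_1\le B^d(dq^2)^{dB}\max_{\mathcal C}|\widehat a|.$$

By (4.5), we also have

$$\tfrac12\max_{\mathcal C}|\widehat a|^J\le\|h\|_1\le q^d\max_{\Theta_q}|u\widehat a|^J.$$

Since $(2q^d)^{1/J}\le2$, these two bounds prove (4.6).

For large $C_2$ we have $e^{-\beta/J}q^{C_3B}\le1/2$. By (4.6), the values of $|u\widehat a|$ outside $S$ are then at most half its maximum over $\Theta_q$. In particular, the map $a\mapsto u\widehat a|_S$ is injective, so its range has dimension $B^d$.

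The orthogonal projection of $\ell^2(S)$ onto this range has a diagonal entry at least $B^d/\#S\ge4/K$. Rescaling the corresponding column, we obtain an $a$ with

$$\max_{\Theta_q}|u\widehat a|=1,\qquad\sum_S|u\widehat a|^2\le K/4.$$

For this $a$, at most $K$ frequencies satisfy $|u\widehat a|>1/2$, and one of them has $|\widehat h|=1$. The other frequencies contribute at most $q^d2^{-J}\le1/4$ to (4.5). Proposition 3 therefore gives $y\in\Sigma(q,K)$ with $|h(y)|\ge q^{-d}/4$.

On the other hand, $|h(y)|\le\|a\|_1^J\max_{y+Q_\beta}|G|$. By (4.6),

$$\max_{y+Q_\beta}|G|\ge\tfrac14q^{-d-C_3BJ}>e^{-\beta},$$

provided that $C_2$ is large. □

**Proof of (2.2).** Throughout, $n$ is sufficiently large in terms of $d$.

*Step 1: the set.* Put

$$\Lambda=(\log n)^2,\qquad H=\lceil e^\Lambda\rceil,\qquad L=\lfloor nH/2\rfloor,\qquad U=n^{d+1},$$

$$R=M^{1/d}\Lambda^{-9},\qquad D=\frac L\Lambda,\qquad b=\frac D{4RH},\qquad K=\lceil(\Lambda^3R)^d\rceil.$$

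We have $\log L\le2\Lambda$ and $b\ge n/(9\Lambda R)$. The hypotheses on $M$ and $m$ then give

$$R\ge\Lambda^3,\qquad\Lambda^3\le b\le n,\qquad m\le n^d,\qquad1+m/b\le2R^d\Lambda^{-3d}. \tag{4.7}$$

Let $Z\subset Q_L$ be the union of the following sets:

- the corner boxes $\{y\in Q_L:\min_i|y_i|>L-U\}$;
- the sets $\Sigma(q,K)+Q_U$, where $q$ runs over the powers of two in $[8,L/3]$;
- the central grid $HQ_{R_1}$, where $R_1=4\Lambda^3R\le D/H$.

Let $x_*$ be the center of $I$, and set $V=x_*+Z/(nH)\subset I$. The number of boxes of side $2U$ needed to cover $Z$ is at most

$$2^d+C\Lambda^5K+(9\Lambda^3R)^d\le\Lambda^{9d}R^d=M.$$

Since $2U\le H$, it follows that $M_n(V)\le M$.

*Step 2: boundedness on $Z$ forces slow growth.* Put $\psi(t)=b(e^{t/D}-1)$. We claim that every $g\in\mathcal E_m$ with $|g|\le1$ on $Z$ satisfies

$$\log|g(y)|\le\Lambda^3+\psi(\|y\|)\qquad(y\in Q_L). \tag{4.8}$$

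Suppose not. Let $y_0$ maximize $\log|g(y)|-\psi(\|y\|)$ over $Q_L$, and put $\beta=\log|g(y_0)|$. Lemma 2 gives

$$\Lambda^3+\psi(\|y_0\|)<\beta\le dm\log(4L+1)\le U.$$

Define

$$\tau=\frac D{6(b+\beta)},\qquad k=\lfloor3(b+\beta)\rfloor,$$

and let $q$ be the power of two with $\Lambda\beta\tau\le q<2\Lambda\beta\tau$. Then $q\le L/3$, $2k\tau\le D$ and $2\beta\le k\le6U$. Also $\tau\ge D/(12U)\ge n$.

We have $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$ for $x\ge0$. Together with $\psi(\|y_0\|)<\beta$, this yields

$$\|y_0\|\le D\log(1+\beta/b)\le6\beta\tau\big(1+\log(1+U)\big)\le q/8.$$

In particular, $y_0+Q_D\subset Q_L$. For $t\le\|y_0\|+D$,

$$\psi'(t)\le e(b+\beta)/D\le1/(2\tau).$$

By the maximality of $y_0$, the function $e^{-\beta}g$ satisfies (4.3).

Apply Lemma 4 to $e^{-\beta}g$, obtaining $G$ and $S$. Outside $Q_{q/4}$ we have $|G|\le e^{1-\Lambda\beta/16}\le e^{-2\beta}$. Let $G_0=G\,1_{Q_{q/4}}$. Then $|G_0(y_0)|=1$, and

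$$|\widehat{G_0}|\le(5k\tau)^de^{-k}+(3L)^de^{-2\beta}\le e^{-\beta}\qquad\text{on }\Theta_q\setminus S.$$

Put $B=\lfloor\beta/(C_2\log^2q)\rfloor\ge c\beta/\Lambda^2$. Both $\log k$ and $\log(2m)$ are at most $\Lambda$. So (4.4) and (4.7) give

$$\#S\le C(\beta\Lambda^2)^d\,\Lambda\,R^d\Lambda^{-3d}\le C\Lambda^{d+1}R^dB^d\le KB^d/4.$$

By Lemma 5, $|G_0|>e^{-\beta}$ at some point of $\Sigma(q,K)+Q_\beta\subset Z$. But $|G_0|\le e^{-\beta}|g|\le e^{-\beta}$ on $Z$. This contradiction proves (4.8).

*Step 3: the target.* Now put $k=\lfloor2b\rfloor$ and $\chi(z)=\chi_k(z/R)$ for $z\in\mathbb Z^d$. Let $\varepsilon(z)=\pm1/2$ on $Q_{R_1}$, and let $\varepsilon(z)=0$ elsewhere. The norm $a=\|\varepsilon\chi\|_2\ge1/2$ does not depend on the signs. By Hoeffding's inequality and a union bound, the signs can be chosen so that

$$|\widehat{\varepsilon\chi}(\theta)|\le Ca\sqrt{\log n}\qquad(\theta\in\Theta_n). \tag{4.9}$$

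Fix a smooth function $\phi$ supported in $\{\|x\|<1/2\}$, with $0\le\phi\le1$ and $\phi(0)=1$. Define

$$f(x)=\sum_z\varepsilon(z)\,\phi\big(n(x-x_*)-z\big).$$

Then $|f|\le1/2$, and the derivatives of order $r$ are bounded by $Cn^r$ on $\mathbb R^d$. Hence $\omega_r(f,t)\le C\min\{1,(nt)^r\}$.

*Step 4: the target cannot be approximated.* Suppose that $\mathcal N\in\mathcal E_m$ satisfies $|f-\mathcal N|\le1/4$ on $V$. Then (4.8) applies to $g(y)=\mathcal N(x_*+y/(nH))$. Put $g_1(z)=g(Hz)$. Since $\psi(t)\le2bt/D$ for $t\le D$,

$$|g_1(z)|\le e^{\Lambda^3+\|z\|/(2R)}\qquad(z\in Q_{4bR}).$$

Apply Lemma 4 to $e^{-\Lambda^3}g_1$, with $y_0=0$, $\tau=R$ and $q=n$. By (4.7), we obtain a set $S\subset\Theta_n$ with

$$\#S\le Cn^d/\Lambda,\qquad|\widehat{g_1\chi}|\le e^{\Lambda^3-k}(5kR)^d\le1/n\quad\text{on }\Theta_n\setminus S.$$

On $Q_{R_1}$ we have $|g_1-\varepsilon|\le|\varepsilon|/2$. Outside $Q_{R_1}$ we have $|g_1\chi|\le e^{1-\Lambda^3}$. As $\chi$ is supported in $\{\|z\|<n/2\}$, it follows that

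$$\|g_1\chi-\varepsilon\chi\|_2\le a/2+1/n.$$

Give $\Theta_n$ its normalized counting measure. Parseval's identity and (4.9) now yield

$$a\le\|1_S\,\widehat{\varepsilon\chi}\|_2+\|1_{\Theta_n\setminus S}\,\widehat{g_1\chi}\|_2+\|g_1\chi-\varepsilon\chi\|_2\le\frac{Ca}{\sqrt{\log n}}+\frac2n+\frac a2.$$

This is impossible for large $n$, because $a\ge1/2$. Thus (2.2) holds. □

**Proof of (2.3) and (2.4).** For every integer $p\ge1$ we have $M_{pn}(V)\le p^dM_n(V)$. The upper bound in (2.3) follows from (2.1) at resolution $pn$, where $p$ is a large constant.

For the lower bound, apply (2.2) with $n'=\lfloor n/p\rfloor$ and $M'=M/(2p)^d$. The resulting set satisfies $M_n(V)\le M$. The function $c(n')^{-\alpha}f$ belongs to $\mathrm{Lip}(\alpha)_r$, and its error is at least $c(n')^{-\alpha}/4$. This exceeds $n^{-\alpha}$ when $p$ is large.

For (2.4), take $n=\lfloor c'(m/\log^{4d}m)^{1/s^*}\rfloor$ in (2.1), with $c'$ small depending on $V$ and $s$. Then use $\omega_r(f,\lambda t)\le(1+\lambda)^r\omega_r(f,t)$. □

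**Proof of (2.5).** For $j\ge j_0$, let $V_j$ and $f_j$ be the set and the function constructed above for $n=2^j$ and $M=(\log n)^{24d}$. The set $V_j$ consists of at most $j^{24d}$ clusters. Each cluster has at most $2^{Cj}$ points and lies in a cube of side $2^{-j^2/2}$. Define the compact set

$$V=\{0\}\cup\bigcup_{j\ge j_0}2^{-\sqrt j}\,V_j.$$

We cover $V$ by cubes of side $2^{-p}$. One cube covers all pieces with $j\ge p^2$. The pieces with $\sqrt{2p}\le j<p^2$ need at most $p^{48d+2}$ cubes. The remaining pieces contain at most $2^{C\sqrt p}$ points. Hence $M_n(V)=n^{o(1)}$, and (2.4) with arbitrarily small $s>0$ gives the upper bound in (2.5).

Given a large $m$, take the least $j\ge j_0$ with $2^jj^{-24d}\ge m$. Then $2^j=m^{1+o(1)}$. The function

$$c\,2^{-\alpha(j+\sqrt j)}f_j(2^{\sqrt j}x)$$

belongs to $\mathrm{Lip}(\alpha)_r$. Since $\mathcal E_m$ is invariant under dilation, (2.2) shows that its error on $V$ is at least $c\,2^{-\alpha(j+\sqrt j)}/4=m^{-\alpha+o(1)}$. This finishes the proof of Theorem 1. □

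## 5. Conclusions

On a compact set covered by $M$ cubes of side $1/n$, every nearly exponential activation function attains the precision $\omega_r(f,1/n)$ with $nM^{1-1/d}$ hidden neurons, up to logarithmic factors. The exponential activation function requires this many on suitable sets, however large its weights are. This identifies the essential number of neurons for the class and improves the count $(n+1)^d$ on every set of box dimension below $d$.

Two questions remain open. We have not determined the exact power of the logarithm. Also, the sets in (2.2) depend on $n$, so the exponent in (2.4) is shown to be optimal for a fixed set only in box dimensions $0$ and $d$.
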